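# MMSE Dimension and the Entropy of Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let X be a random vector in $\mathbb R^n$ with finite second moment. Suppose that adding an independent copy of X increases the mutual information of a Gaussian channel by $\Delta$ nats. We show that, over all lower SNRs, the MMSE matrix of X is close to that of a Gaussian vector made of at most $81\Delta$ rank-one layers, each of which disappears at its own threshold SNR. The trace-norm error, integrated over SNR, is also at most $81\Delta$. Conversely, every profile with $r$ layers is within $O(r)$ of the profile of a generalized arithmetic progression with $\Delta\le r\log 2$. The constants do not depend on the dimension, the SNR, or the monotone path followed by the noise covariance. We deduce a Gaussian-channel form of Hochman's inverse theorem for entropy with optimal rates. An entropy growth of $\delta$ times the channel capacity gives relative error $O(\delta)$ for identically distributed summands and $O(1/\log\frac1\delta)$ for general independent summands. We also show that if a scalar X of finite variance has MMSE dimension $\mathscr D$, then the sum of two independent copies has lower information dimension at least $\mathscr D+\frac14\mathscr D(1-\mathscr D)$.**

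***Index Terms*—Arithmetic progressions, Fisher information, Gaussian noise, information dimension, inverse theorems for entropy, minimum mean-square error (MMSE), MMSE dimension.**

## I. Introduction

### A. Basic Setup

Wu and Verdú [1] defined the MMSE dimension of a random variable as the high-SNR limit of $\mathsf{snr}\cdot\mathsf{mmse}(X,\mathsf{snr})$. They proved that it equals the information dimension for discrete-continuous mixtures, and found that for singular inputs the product may oscillate forever. The natural object attached to a general input is therefore the whole curve. The subject of this paper is what that curve reveals about the additive structure of the input.

All random vectors take values in $\mathbb R^n$ and have finite second moments. Logarithms are natural, $\mathbf I$ is the identity matrix, $\preceq$ is the positive semidefinite order, and $\|\cdot\|_1$ is the trace norm. For $Q\succ0$, let $N_Q\sim\mathcal N(0,Q)$ be independent of $X$, and denote

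$$I_X(Q)=I(X;X+N_Q),\qquad \Sigma_X(Q)=\mathbb E[\operatorname{Cov}(X\,|\,X+N_Q)], \tag{1}$$

$$D_X(Q)=Q^{-1/2}\,\Sigma_X(Q)\,Q^{-1/2}. \tag{2}$$

Square brackets indicate white noise at a given SNR, as in $D_X[\gamma]=D_X(\gamma^{-1}\mathbf I)$. For $n=1$, the limit of $D_X[\gamma]$ as $\gamma\to\infty$, when it exists, is the MMSE dimension.

Let $X'$ be an independent copy of $X$. The *doubling* of $X$ is

$$\Delta_X(Q)=I_{X+X'}(Q)-I_X(Q). \tag{3}$$

It measures the entropy gained by self-convolution at the resolution of the noise. We ask which MMSE curves are compatible with a given doubling.

### B. Main Contributions

The starting point is the matrix inequality (Theorem 1)

$$D-D^2\preceq 2\,[D_{X+X'}(Q)-D]+2\,[D_{X+X'}(2Q)-D],\qquad D=D_X(Q). \tag{4}$$

Thus entropy grows whenever the normalized MMSE matrix differs from an orthogonal projection.

Our main result, Theorem 2, determines the shape of the curve. For white noise it reads as follows. Let $\Delta=\Delta_X[\mathsf{snr}]$. Then there are vectors $v_1,\dots,v_r$ and thresholds $\gamma_1,\dots,\gamma_r\in(0,\mathsf{snr}]$ such that, with $K_\gamma=\sum_{i:\gamma_i\ge\gamma}v_iv_i^{\mathsf T}$,

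$$r+\int_0^{\mathsf{snr}}\big\|\Sigma_X[\gamma]-K_\gamma(\mathbf I+\gamma K_\gamma)^{-1}\big\|_1\,\mathrm d\gamma\ \le\ 81\,\Delta. \tag{5}$$

The matrix subtracted in (5) is the linear MMSE matrix for covariance $K_\gamma$. Hence $X$ behaves like a superposition code with $O(\Delta)$ scalar layers, each of which looks Gaussian below its threshold and is decoded above it.

The same bound holds along every increasing path of noise covariances. Theorem 3 is a converse, so the MMSE curves of inputs with small doubling are characterized up to absolute constants.

Theorems 4 and 5 turn (5) into statements about subspaces. Suppose that adding an independent $Y$ to $X$ produces little entropy. Then at most SNRs there is a subspace along which $X$ is smooth and near which the estimation error of $Y$ is concentrated. We determine the optimal order of the error in this statement, uniformly in $n$ and in the SNR, and we bound the number of times the subspace changes.

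### C. Connections to Additive Combinatorics

The polynomial Freiman–Ruzsa conjecture over the integers predicts, in entropic terms, that a variable with doubling $\Delta$ is within Ruzsa distance $O(\Delta)$ of a convex progression of rank $O(\Delta)$. Tao [5] proved a qualitative entropic Freiman theorem. Gowers, Green, Manners and Tao [6] proved the analogue in characteristic two and a weak form over $\mathbb Z^n$. Raghavan [7] obtained bounds for sets with $\Delta^{1+\epsilon}$ in place of $\Delta$.

Closeness in Ruzsa distance implies closeness of MMSE curves (Remark 1). Corollary 2 proves the resulting prediction for MMSE curves unconditionally, with linear bounds, one noise path at a time. We do not prove the conjecture itself.

### D. Related Work

The closest earlier result is Hochman's inverse theorem, on the line [8] and in $\mathbb R^n$ [9, Th. 2.8]. It states that if convolution with $\nu$ barely increases the normalized dyadic entropy of $\mu$, then at most scales the components of $\mu$ are saturated along a subspace near which the components of $\nu$ are concentrated. Its constants depend on $n$, and Hochman notes that they are far from optimal.

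We express both properties through Gaussian noise instead of dyadic cubes, and our optimality claims refer to that formulation. Relative to [9], the new features are the optimal rates, the independence of $n$, the bound on the number of changes of subspace, and the arbitrary noise path.

Varjú [10] proved explicit entropy growth estimates on the line under hypotheses imposed at every scale of a range. Rapaport and Ren [11] extended one of them to $\mathbb R^n$. Shmerkin [12] proved an inverse theorem for $L^q$ norms. Kittle and Kogler [13] used conditional variances to study self-similar measures. Eldan and Mikulincer [14] bounded the Shannon–Stam deficit from below by fluctuations of the posterior covariance, and obtained stability for log-concave laws. Layered MMSE curves are known to arise from good superposition codes [15].

Several ingredients of our proofs are borrowed. The projection identity for scores is due to Stam and Blachman [16], and the Hermite polynomial step is that of Brown and Barron [17]. We apply that step to the score averaged over the input, which avoids any comparison of densities and hence any dependence on $n$. Penalized minimization is used in the spirit of [6]. Deferred low-rank updates are familiar from interior-point methods [18]. Passing to iterated sums through the Kaimanovich–Vershik inequality [19] follows [8].

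### E. Organization

Section II defines MMSE profiles and shows how to compare them. Section III proves (4) and derives its first consequences. Section IV states the inverse theorems, and Section V shows that their rates are optimal. Section VI concludes. The longer proofs are in the appendices.

## II. MMSE Profiles

### A. Definitions

*Definition 1:* A *noise path* is a continuous, piecewise continuously differentiable family $R(t)\succ0$, $t\ge0$, such that $\dot R\succeq0$ and the smallest eigenvalue of $R(t)$ tends to infinity. The *MMSE profile* of $X$ is the function $t\mapsto\Sigma_X(R(t))$, denoted by $\Sigma_X$. For a function $A(t)$ with symmetric matrix values, let

$$\|A\|_R=\frac12\int_0^\infty\big\|\dot R^{1/2}R^{-1}A\,R^{-1}\dot R^{1/2}\big\|_1\,\mathrm dt. \tag{6}$$

The *white path* is $R(t)=\gamma^{-1}\mathbf I$ with $\gamma^{-1}=t+\mathsf{snr}^{-1}$. For this path, $\|A\|_R=\frac12\int_0^{\mathsf{snr}}\|A\|_1\,\mathrm d\gamma$.

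*Definition 2:* Given $0\le t_1\le\dots\le t_m$ and $K_1,\dots,K_m\succeq0$, let $K(t)=\sum_{i:t_i\le t}K_i$ and

$$L_K=R-R(R+K)^{-1}R. \tag{7}$$

Thus $L_K(t)$ is the MMSE matrix of an $\mathcal N(0,K(t))$ input in noise of covariance $R(t)$. If $m=r$ and each $K_i=v_iv_i^{\mathsf T}$ has rank one, we call $L_K$ an *$r$-layer profile*. The $0$-layer profile is zero.

### B. Basic Properties

The differential entropy and the Fisher information matrix of $X+N_Q$ are

$$h_X(Q)=I_X(Q)+\tfrac12\log\det(2\pi eQ), \tag{8}$$

$$J_X(Q)=Q^{-1}-Q^{-1}\Sigma_X(Q)Q^{-1}=Q^{-1/2}(\mathbf I-D_X(Q))Q^{-1/2}. \tag{9}$$

*Lemma 1:* Let $X,Y,W$ be independent.

1) $h_X$ and $I_X$ are continuously differentiable on $Q\succ0$, with
$$\nabla h_X=\tfrac12J_X,\qquad \nabla I_X=-\tfrac12Q^{-1/2}D_XQ^{-1/2}. \tag{10}$$
2) $0\preceq D_X(Q)\prec\mathbf I$ and $I_X(Q)\le\frac12\operatorname{tr}(Q^{-1}\operatorname{Cov}X)$.
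3) $\Sigma_X(Q)\preceq\Sigma_{X+W}(Q)$. Moreover, $J_X(Q')\preceq J_X(Q)$ if $Q\preceq Q'$.
4) $I_{X+W}(Q)-I_X(Q)=I(W;X+W+N_Q)$. Consequently,
$$I_{X+Y+W}-I_{X+Y}\le I_{X+W}-I_X. \tag{11}$$

*Proof:* Part 1 is the matrix I-MMSE relation [2]–[4]. Part 2 follows from the best linear estimator and the Gaussian maximum entropy bound. The first claim of part 3 follows by revealing $W$ to the estimator. The second is the case $W\sim\mathcal N(0,Q'-Q)$. The identity in part 4 follows from (8), and (11) is then the data-processing inequality. ∎

In particular, $\|\Sigma_X\|_R=I_X(R(0))$ for every noise path. So (6) measures errors in nats.

### C. Comparison With a Gaussian Profile

The next lemma is used for both the main theorem and its converse.

*Lemma 2:* Let $K$ be as in Definition 2 and $Q(t)=R(t)+K(t)$. Define

$$Q_i^-=R(t_i)+\sum_{j<i}K_j,\qquad Q_i^+=Q_i^-+K_i,\qquad c_i=h_X(Q_i^+)-h_X(Q_i^-), \tag{12}$$

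$$\beta=\frac12\int_0^\infty\operatorname{tr}\big[\dot R\,(Q^{-1}-J_X(Q))\big]\mathrm dt. \tag{13}$$

Then

$$h_X(Q(t))-h_X(R(t))\le\sum_ic_i\quad\text{for all }t, \tag{14}$$

$$\|\Sigma_X-L_K\|_R\le\beta+\sum_ic_i, \tag{15}$$

$$\beta=I_X(R(0))+\sum_i\Big(c_i-\frac12\log\frac{\det Q_i^+}{\det Q_i^-}\Big). \tag{16}$$

*Proof:* By (10),

$$0\le h_X(Q(t))-h_X(R(t))=\sum_{i:t_i\le t}c_i-\frac12\int_0^t\operatorname{tr}\big[\dot R\,(J_X(R)-J_X(Q))\big]\mathrm ds. \tag{17}$$

The $c_i$ and the integrand are nonnegative. This gives (14), and shows that the subtracted term is at most $\sum_ic_i$. By (7) and (9),

$$R^{-1}(\Sigma_X-L_K)R^{-1}=[Q^{-1}-J_X(Q)]-[J_X(R)-J_X(Q)]. \tag{18}$$

Both brackets are positive semidefinite, so the triangle inequality gives (15).

Finally, $I_X(Q(t))$ starts from $I_X(R(0))$ before the first jump and tends to zero. Its total decrease between jumps is $\beta$, and its $i$th jump is the $i$th summand in (16). ∎

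## III. Relationship Between MMSE and Doubling

### A. A Matrix Inequality

*Theorem 1:* For every $X$ and every $Q\succ0$, inequality (4) holds, and both brackets on its right side are positive semidefinite.

*Proof:* Replacing $X$ by $Q^{-1/2}X$, we may assume that $Q=\mathbf I$. Let $S=X+X'$ and $J=\mathbf I-D$. Let $N,N'$ be standard Gaussian, with $X,X',N,N'$ independent. Fix a unit vector $u$ and put

$$a=u^{\mathsf T}(D_S(\mathbf I)-D)u,\qquad b=u^{\mathsf T}(D_S(2\mathbf I)-D)u, \tag{19}$$

$$\xi=\mathbb E[u^{\mathsf T}N\,|\,X+N],\qquad f(N)=\mathbb E[\xi\,|\,N]. \tag{20}$$

The errors in estimating $N$ and $X$ from $X+N$ differ only in sign. Hence $\mathbb E[N|X+N]$ has covariance $J$, and

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=u^{\mathsf T}Ju,\qquad\mathbb E[\xi N]=Ju. \tag{21}$$

Let $f=\sum_{k\ge1}f_k$ be the Hermite expansion of $f$, grouped by total degree. By (21), $f_1(N)=(Ju)^{\mathsf T}N$. Orthogonality gives

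$$u^{\mathsf T}(J-J^2)u=\mathbb E(\xi-f(N))^2+\sum_{k\ge2}\mathbb Ef_k(N)^2. \tag{22}$$

We bound the two terms separately.

First we give both copies of the input the same noise. Let

$$\tilde\xi=\mathbb E[u^{\mathsf T}N\,|\,X'+N],\qquad\eta=\mathbb E[u^{\mathsf T}N\,|\,S+N].$$

Since $\xi=\mathbb E[u^{\mathsf T}N\,|\,X+N,X']$, we have $\eta=\mathbb E[\xi\,|\,S+N]$. Therefore $\mathbb E(\xi-\eta)^2=\mathbb E\xi^2-\mathbb E\eta^2=a$. In particular $a\ge0$. By symmetry, $\mathbb E(\tilde\xi-\eta)^2=a$. Given $N$, the variables $\xi$ and $\tilde\xi$ are i.i.d., so

$$\mathbb E(\xi-f(N))^2=\tfrac12\mathbb E(\xi-\tilde\xi)^2\le2a. \tag{23}$$

Next we give the copies independent noises. Let

$$\xi'=\mathbb E[u^{\mathsf T}N'\,|\,X'+N'],\qquad W=\frac{N+N'}{\sqrt2},\qquad\zeta=\mathbb E[u^{\mathsf T}W\,|\,S+\sqrt2W].$$

Put $F=(f(N)+f(N'))/\sqrt2$. Then

$$b=\mathbb E\Big(\frac{\xi+\xi'}{\sqrt2}-\zeta\Big)^2 \tag{24}$$

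$$\ge\mathbb E\,(F-\mathbb E[F\,|\,W])^2 \tag{25}$$

$$=\sum_{k\ge1}(1-2^{1-k})\,\mathbb Ef_k(N)^2\ \ge\ \frac12\sum_{k\ge2}\mathbb Ef_k(N)^2, \tag{26}$$

where

- (24): $(\xi+\xi')/\sqrt2=\mathbb E[u^{\mathsf T}W\,|\,X+N,X'+N']$, so $\zeta$ is its conditional mean given $S+\sqrt2W$. The two second moments are $1-u^{\mathsf T}Du$ and $1-u^{\mathsf T}D_S(2\mathbf I)u$.
- (25): by Jensen's inequality conditioned on $(N,N')$, since $\mathbb E[\zeta\,|\,N,N']$ is a function of $W$.
- (26): by Mehler's formula $\mathbb E[f_k(N)\,|\,W]=2^{-k/2}f_k(W)$.

Substituting (23) and (26) into (22), and noting that $J-J^2=D-D^2$, we obtain (4). ∎

### B. A Potential Function

Define

$$\Psi(Q)=I_{X+X'}(Q)+I_{X+X'}(2Q)-2I_X(Q). \tag{27}$$

By (10), Theorem 1 says that

$$-\nabla\Psi(Q)\succeq\tfrac14\,Q^{-1/2}\big(D_X(Q)-D_X(Q)^2\big)Q^{-1/2}. \tag{28}$$

Thus $\Psi$ is nonincreasing in $Q$, and it vanishes as the noise grows in all directions. Since $I_{X+X'}(2Q)\le I_{X+X'}(Q)$,

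$$0\le\Psi(Q)\le2\Delta_X(Q). \tag{29}$$

Let $\underline d(X)=\liminf_{\gamma\to\infty}I_X[\gamma]/(\frac12\log\gamma)$, and write $d(X)$ when the limit exists. For scalars these agree with Rényi's information dimensions [1, Th. 6].

*Corollary 1:* For every $\mathsf{snr}>0$,

$$\int_0^{\mathsf{snr}}\operatorname{tr}\big(D_X[\gamma]-D_X[\gamma]^2\big)\frac{\mathrm d\gamma}\gamma\le8\,\Delta_X[\mathsf{snr}]. \tag{30}$$

If $\mathscr D=\lim_{\gamma\to\infty}D_X[\gamma]$ exists, then $d(X)=\operatorname{tr}\mathscr D$ and

$$\underline d(X+X')\ge d(X)+\tfrac14\operatorname{tr}(\mathscr D-\mathscr D^2). \tag{31}$$

*Proof:* Integrating (28) along the white path and using (29) gives (30). By (10), $I_X[\mathsf{snr}]=\frac12\int_0^{\mathsf{snr}}\operatorname{tr}D_X[\gamma]\frac{\mathrm d\gamma}{\gamma}$. Divide both relations by $\frac12\log\mathsf{snr}$ and let $\mathsf{snr}\to\infty$. ∎

### C. Filling the Smooth Directions

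Adding noise in a direction in which $X+N_Q$ is already smooth costs little entropy. The next lemma removes all such directions and charges the cost to $\Psi$.

*Lemma 3:* For every $Q^-\succ0$ there is $Q^+\succeq Q^-$ such that $D_X(Q^+)\preceq\frac12\mathbf I$ and

$$\tfrac14\operatorname{tr}\big[(Q^+)^{-1}(Q^+-Q^-)\big]\le h_X(Q^+)-h_X(Q^-)\le4\,[\Psi(Q^-)-\Psi(Q^+)]. \tag{32}$$

*Proof:* Let $Q^+$ minimize $h_X+4\Psi$ over $\{Q\succeq Q^-\}$. A minimizer exists because this function is continuous and is at least $\frac12\log\det(2\pi eQ)$. Comparing with $Q^-$ gives the second inequality in (32).

Every positive semidefinite perturbation of $Q^+$ is feasible, so the gradient at $Q^+$ is positive semidefinite. With $D=D_X(Q^+)$, (10) and (28) give

$$0\preceq\tfrac12(\mathbf I-D)-(D-D^2)=(\mathbf I-D)(\tfrac12\mathbf I-D). \tag{33}$$

Since $D\prec\mathbf I$, it follows that $D\preceq\frac12\mathbf I$.

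On the segment from $Q^-$ to $Q^+$ we therefore have $J_X\succeq J_X(Q^+)\succeq\frac12(Q^+)^{-1}$. Integrating (10) along that segment gives the first inequality in (32). ∎

## IV. Inverse Theorems

### A. Inputs With Small Doubling

*Theorem 2:* Let $X$ have a finite second moment, let $R$ be any noise path, and let $\Delta=\Delta_X(R(0))$. There is an $r$-layer profile $L_K$ such that

$$r+2\,\|\Sigma_X-L_K\|_R\le81\,\Delta. \tag{34}$$

Moreover, for every $t$, if $G_t\sim\mathcal N(0,K(t))$ is independent of $X$, then

$$I_{X+G_t}(R(t))-I_X(R(t))\le8\,\Delta. \tag{35}$$

*Proof:* Appendix A. ∎

For the white path, (34) is (5). Inequality (35) says that, at every noise level, $X$ absorbs the entire Gaussian vector formed by the undecoded layers at a cost of $O(\Delta)$ nats.

### B. Arithmetic Progressions

A *progression of rank $r$* is a random vector $Z=\sum_{i=1}^rU_iw_i$, where the $w_i\in\mathbb R^n$ are fixed and the $U_i$ are independent and uniform on $\{0,\dots,m_i-1\}$.

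*Theorem 3:* For every noise path $R$ and every $r$-layer profile $L_K$, there is a progression $Z$ of rank $r$ such that

$$\Delta_Z(R(0))\le r\log2,\qquad\|\Sigma_Z-L_K\|_R\le5r. \tag{36}$$

*Proof:* Appendix B. ∎

The triangle inequality combines Theorems 2 and 3 into the following characterization.

*Corollary 2:* Fix a noise path $R$. For every $X$, with $\Delta=\Delta_X(R(0))$, there is a progression $Z$ of rank at most $81\Delta$ such that $\|\Sigma_X-\Sigma_Z\|_R\le405\Delta$. Furthermore, for every symmetric matrix function $A$ with $\|A\|_R<\infty$, the quantities

$$\alpha(A)=\inf_X\big\{\Delta_X(R(0))+\|A-\Sigma_X\|_R\big\},\qquad\lambda(A)=\inf_{r,\ r\text{-layer }L}\big\{r+\|A-L\|_R\big\} \tag{37}$$

satisfy $\frac16\alpha(A)\le\lambda(A)\le81\,\alpha(A)$.

*Remark 1:* If $X$ and $Z$ are independent, then $\Sigma_{X+Z}$ dominates both $\Sigma_X$ and $\Sigma_Z$. Hence

$$\|\Sigma_X-\Sigma_Z\|_R\le(2I_{X+Z}-I_X-I_Z)(R(0)). \tag{38}$$

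The right side is twice the Ruzsa distance between $X$ and $-Z$, measured in noise. Corollary 2 bounds only the left side, and its progression may depend on the path.

### C. Subspaces

For the white path, let $V=(V_\gamma)_{0<\gamma\le\mathsf{snr}}$ be a measurable family of subspaces with orthogonal projections $\Pi_\gamma$. We say that $V$ has *at most $k$ changes* if it is locally constant outside a set of at most $k$ points. Define

$$\mathcal E_{X,Y}(V)=\frac12\int_0^{\mathsf{snr}}\Big\{\operatorname{tr}\big[\Pi_\gamma(\mathbf I-D_X[\gamma])\big]+\operatorname{tr}\big[(\mathbf I-\Pi_\gamma)D_Y[\gamma]\big]\Big\}\frac{\mathrm d\gamma}\gamma. \tag{39}$$

The two traces are the Gaussian counterparts of saturation and concentration in [9]. The first is small when $X$ is smooth along $V_\gamma$. Indeed, by Lemma 1, for every $s>0$,

$$h_X\big(\gamma^{-1}(\mathbf I+s\Pi_\gamma)\big)-h_X(\gamma^{-1}\mathbf I)\le\tfrac s2\operatorname{tr}\big[\Pi_\gamma(\mathbf I-D_X[\gamma])\big]. \tag{40}$$

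The second is the mean squared distance from the estimation error of $Y$ to $V_\gamma$, in units of the noise variance.

*Theorem 4:* Let $\Delta=\Delta_X[\mathsf{snr}]$. There is a family $V$ with at most $162\Delta$ changes such that

$$\mathcal E_{X,X}(V)\le\frac12\int_0^{\mathsf{snr}}\|D_X[\gamma]-\Pi_\gamma\|_1\frac{\mathrm d\gamma}\gamma\le81\,\Delta. \tag{41}$$

*Proof:* Appendix C. ∎

### D. Unequal Summands

*Theorem 5:* Let $X$ and $Y$ be independent with finite second moments, and let $Y$ be nonconstant. Let $R$ be a noise path. With mutual informations evaluated at $R(0)$, put

$$\Delta=I_{X+Y}-I_X,\qquad\Gamma=I_{X+Y}-I_Y,\qquad\Theta=\frac{\Gamma+2\Delta}{\log(2+\Gamma/\Delta)}. \tag{42}$$

1) There are an $r$-layer profile $L$ and symmetric matrix functions $E_1,E_2$ such that
$$\Sigma_Y-E_1\preceq L\preceq\Sigma_X+E_2,\qquad r+\|E_1\|_R+\|E_2\|_R\le151\,\Theta. \tag{43}$$
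2) For the white path, there is a family $V$ with at most $300\,\Theta$ changes such that $\mathcal E_{X,Y}(V)\le151\,\Theta$.

*Proof:* Appendix C. ∎

To compare with [9], we normalize by the channel capacity.

*Corollary 3:* Let $X$ and $Y$ be independent with finite second moments and $\operatorname{tr}\operatorname{Cov}X\le n$. Let $\mathsf C=\frac n2\log(1+\mathsf{snr})$, and suppose that $I_{X+Y}[\mathsf{snr}]\le I_X[\mathsf{snr}]+\delta\mathsf C$ with $0<\delta\le\frac12$. Then some family $V$ satisfies

$$\mathcal E_{X,Y}(V)\le\frac{302}{\log(1/\delta)}\,\mathsf C. \tag{44}$$

If $Y$ has the law of $X$, the right side can be replaced by $81\delta\,\mathsf C$.

*Proof:* If $Y$ is constant, take $V_\gamma=\{0\}$. Otherwise $\Gamma\le I_X[\mathsf{snr}]\le\mathsf C$, and $\Theta$ is increasing in $\Delta$. Hence $\Theta\le\delta\mathsf C\,x/\log x$ for some $x\in[2,2+1/\delta]$. Since $2+1/\delta\ge4$, the maximum of $x/\log x$ on this interval is attained at the right endpoint. Thus $\Theta\le2\mathsf C/\log(1/\delta)$, and Theorem 5 gives (44). The last claim is Theorem 4. ∎

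For scalars, this shows that dimension can fail to grow under addition only if the upper and lower MMSE dimensions of [1] reach extreme values.

*Corollary 4:* Let $X$ and $Y$ be independent scalars of finite variance. Suppose that the information dimensions below exist, with $d(X+Y)=d(X)<1$ and $d(Y)>0$. Then $\overline{\mathscr D}(X)=1$ and $\underline{\mathscr D}(Y)=0$.

*Proof:* Corollary 3 applies with $\delta\to0$ as $\mathsf{snr}\to\infty$. For either choice of $V_\gamma$, the braces in (39) are at least $(1-D_X[\gamma])D_Y[\gamma]$. The logarithmic average of this product therefore tends to zero. If $\overline{\mathscr D}(X)<1$, this forces $d(Y)=0$. If $\underline{\mathscr D}(Y)>0$, it forces $d(X)=1$. ∎

## V. Sharpness

*Example 1 (Gaussian Input):* Let $X\sim\mathcal N(0,\mathbf I)$ and take the white path with $\mathsf{snr}=1$. Then $\Delta=\frac n2\log\frac32$. An $r$-layer profile $L$ has rank at most $r$, so $\|\Sigma_X[\gamma]-L\|_1\ge(n-r)/(1+\gamma)$. The left side of (34) is therefore at least $n\log2>3\Delta$.

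*Example 2 (Mixed Input):* Let the scalar $X$ be standard Gaussian with probability $\rho\in(0,1)$ and zero otherwise. By [1, Th. 15], $D_X[\gamma]\to\rho$ and $d(X+X')=\rho+\rho(1-\rho)$. So the gain in (31) has the correct order. Also, $\Delta\sim\rho(1-\rho)\mathsf C$, whereas every $V$ has $\mathcal E_{X,X}(V)\ge(\min\{\rho,1-\rho\}-o(1))\mathsf C$. The linear rate in Theorem 4 is thus optimal already for $n=1$.

*Example 3 (Unequal Summands):* There is an absolute constant $c>0$ with the following property. For every integer $m\ge3$ there are independent $X,Y\in[0,1]$ and an arbitrarily large $\mathsf{snr}$ such that, in the notation of (42), $\Delta\le\mathsf C/m$, while every $V$ satisfies

$$\mathcal E_{X,Y}(V)\ge c\,\max\Big\{\Theta,\frac{\mathsf C}{\log m}\Big\}. \tag{45}$$

The inputs have i.i.d. digits and are given in Appendix D. Hence the logarithmic rates in part 2 of Theorem 5 and in (44) are optimal, again already for $n=1$.

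## VI. Conclusion

The normalized MMSE curve, whose limit is the MMSE dimension, is strongly constrained by the growth of entropy under addition. For an input of finite second moment and doubling $\Delta$, it agrees up to $O(\Delta)$ nats with the curve of a progression of rank $O(\Delta)$. Since no constant depends on $n$, the bounds also apply per symbol to blocks of a random process, a setting raised in [1].

It remains open whether a single progression, convex if necessary, can serve for all noise paths at once. A linear bound on the right side of (38) would imply this.

## Appendix A
## Proof of Theorem 2

We first construct a step function $K$ whose jumps have arbitrary rank. We then replace it by a sum $\tilde K$ of few rank-one layers.

### A. Construction of the Step Function

Fix $\epsilon>0$ and choose $T$ with $I_X(R(T))\le\epsilon$. By (8), the set

$$\mathcal Q=\{Q\succeq R(0):\ h_X(Q)\le h_X(R(T))+8\Delta\} \tag{46}$$

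is compact, so $D_X$ is uniformly continuous on it. Choose $\eta>0$ such that, in operator norm, $\|D_X(Q)-D_X(Q')\|\le\frac14$ whenever $Q,Q'\in\mathcal Q$ and $\|Q-Q'\|\le\eta$. Choose a grid $0=t_1<\dots<t_m=T$ with $\|R(t_{i+1})-R(t_i)\|\le\eta$.

For $i=1,\dots,m$, define $Q_i^-$ by (12), obtain $Q_i^+$ from Lemma 3, and set $K_i=Q_i^+-Q_i^-$. Then $Q(t)=R(t)+K(t)$ is nondecreasing. Let

$$g=\sum_i\,[\Psi(Q_i^-)-\Psi(Q_i^+)] \tag{47}$$

be the total decrease of $\Psi$ at the jumps. By (29), $g\le2\Delta$, and the total decrease between jumps is at most $2\Delta-g$. By (32),

$$\sum_ic_i\le4g\le8\Delta,\qquad\sum_i\operatorname{tr}\big[(Q_i^+)^{-1}K_i\big]\le16g. \tag{48}$$

By (14), $Q(t)\in\mathcal Q$ for $t\le T$. At each grid point $D_X(Q(t))\preceq\frac12\mathbf I$, so the choice of grid gives $D_X(Q(t))\preceq\frac34\mathbf I$ throughout $[0,T]$. On this interval $D_X\preceq4(D_X-D_X^2)$, and (28) yields

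$$Q^{-1}-J_X(Q)=Q^{-1/2}D_X(Q)Q^{-1/2}\preceq-16\,\nabla\Psi(Q). \tag{49}$$

Hence $[0,T]$ contributes at most $8(2\Delta-g)$ to (13). The interval $(T,\infty)$ contributes $I_X(Q(T))\le\epsilon$. By (15) and (48),

$$\|\Sigma_X-L_K\|_R\le4g+8(2\Delta-g)+\epsilon. \tag{50}$$

### B. Reduction to Rank-One Layers

We build $\tilde K\preceq K$, starting from zero, and monitor

$$B=Q^{-1/2}(K-\tilde K)Q^{-1/2}\succeq0. \tag{51}$$

After each jump of $K$, take an orthonormal eigenbasis of $B$. For every eigenpair $(\mu,u)$ with $\mu>\frac12$, add to $\tilde K$ the layer $vv^{\mathsf T}$ with $v=\sqrt\mu\,Q^{1/2}u$. This replaces that eigenvalue by zero and leaves the others unchanged.

After these updates, $0\preceq K-\tilde K\preceq\frac12Q$. This persists until the next jump, because $K-\tilde K$ stays constant while $Q$ increases.

We now follow $\pi=\operatorname{tr}B=\operatorname{tr}[Q^{-1}(K-\tilde K)]$, which starts at zero and remains nonnegative.

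- The $i$th jump of $K$ increases $\pi$ by at most $\operatorname{tr}[(Q_i^+)^{-1}K_i]$, because $(Q_i^+)^{-1}\preceq(Q_i^-)^{-1}$.
- Each new layer decreases $\pi$ by more than $\frac12$.
- Between jumps, $\dot\pi=-\operatorname{tr}[\dot R\,Q^{-1/2}BQ^{-1/2}]$.

Between jumps we also have

$$0\preceq R^{-1}(L_K-L_{\tilde K})R^{-1}=Q^{-1/2}B(\mathbf I-B)^{-1}Q^{-1/2}\preceq2\,Q^{-1/2}BQ^{-1/2}. \tag{52}$$

So $\|L_K-L_{\tilde K}\|_R$ is at most the total decrease of $\pi$ between jumps. If $r$ is the number of layers, (48) gives

$$\tfrac r2+\|L_K-L_{\tilde K}\|_R\le16g. \tag{53}$$

Adding (50) and (53), and using $g\le2\Delta$, we obtain

$$r+2\|\Sigma_X-L_{\tilde K}\|_R\le40g+16(2\Delta-g)+2\epsilon\le80\Delta+2\epsilon. \tag{54}$$

If $\Delta>0$, take $\epsilon=\Delta/2$. If $\Delta=0$, then $r=0$ for every $\epsilon<\frac12$, and we let $\epsilon\to0$. This proves (34) for $\tilde K$.

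The left side of (35) equals $h_X(R+\tilde K)-h_X(R)$. Since $\tilde K\preceq K$, it is at most $8\Delta$ by (14) and (48). ∎

## Appendix B
## Proof of Theorem 3

Use the notation (12) with $K_i=v_iv_i^{\mathsf T}$. Put

$$q_i=v_i^{\mathsf T}(Q_i^-)^{-1}v_i,\qquad m_i=\lceil\sqrt{q_i}\,\rceil,\qquad Z=\sum_{i=1}^r\frac{U_i}{m_i}v_i, \tag{55}$$

where the $U_i$ are independent and uniform on $\{0,\dots,m_i-1\}$.

Let $U'$ be an independent copy of $U=(U_1,\dots,U_r)$. Each $U_i+U_i'$ takes fewer than $2m_i$ values. By part 4 of Lemma 1 and data processing,

$$\Delta_Z(R(0))\le I(U';U+U')=\sum_i\,[H(U_i+U_i')-H(U_i)]\le r\log2. \tag{56}$$

Next we apply Lemma 2 to $Z$. By the Cauchy–Schwarz inequality, $Q_i^-\succeq v_iv_i^{\mathsf T}/q_i\succeq v_iv_i^{\mathsf T}/m_i^2$. Let $G,G'$ be independent standard Gaussian scalars. Then $Z+N_{Q_i^-}$ has the law of $A_iv_i$ plus an independent vector, where $A_i=(U_i+G')/m_i$. Therefore

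$$c_i=I(G;\,Z+N_{Q_i^-}+Gv_i)\le h(A_i+G)-h(A_i) \tag{57}$$

$$\le\tfrac12\log(4\pi e)+\log1.4<2.2, \tag{58}$$

where

- (57): by data processing.
- (58): $\operatorname{var}(A_i+G)\le2$, and the density of $A_i$ is at most $\sup_y\sum_{k\in\mathbb Z}\varphi(y-k)\le1+\varphi(0)<1.4$, with $\varphi$ the standard normal density.

We also have $I_Z(R(0))\le\sum_i\log m_i$, $\det Q_i^+/\det Q_i^-=1+q_i$, and $m_i^2\le2(1+q_i)$. By (15) and (16),

$$\|\Sigma_Z-L_K\|_R\le\sum_i\big(2c_i+\tfrac12\log2\big)\le5r. \tag{59}$$

∎

## Appendix C
## Proof of Theorems 4 and 5

### A. Proof of Theorem 4

Take the layers in (5), and note that $K_\gamma=0$ for $\gamma>\mathsf{snr}$. Let $P_\gamma=\gamma K_\gamma(\mathbf I+\gamma K_\gamma)^{-1}$. Let $V_\gamma$ be spanned by the eigenvectors of $P_\gamma$ with eigenvalue greater than $\frac12$.

Let $\gamma$ increase from zero. Between thresholds $V_\gamma$ can only grow. Removing one layer lowers its dimension by zero or one, by eigenvalue interlacing. The dimension is zero both for small $\gamma$ and for $\gamma>\mathsf{snr}$. So $V_\gamma$ grows at most $r$ times, and it has at most $2r\le162\Delta$ changes.

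Between thresholds, $\gamma\frac{\mathrm d}{\mathrm d\gamma}P_\gamma=P_\gamma-P_\gamma^2$. Removing one layer subtracts from $P_\gamma$ a positive semidefinite matrix of rank one and norm at most one. Hence

$$\frac12\int_0^{\mathsf{snr}}\|P_\gamma-\Pi_\gamma\|_1\frac{\mathrm d\gamma}\gamma\le\int_0^{\mathsf{snr}}\operatorname{tr}(P_\gamma-P_\gamma^2)\frac{\mathrm d\gamma}\gamma\le r, \tag{60}$$

where we used $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$ on $[0,1]$. The middle term of (41) is therefore at most $r+\|\Sigma_X-L_K\|_R\le81\Delta$.

Finally, for $Y=X$ the braces in (39) equal $\operatorname{tr}[(\mathbf I-2\Pi_\gamma)(D_X[\gamma]-\Pi_\gamma)]$. This is at most $\|D_X[\gamma]-\Pi_\gamma\|_1$, because $\mathbf I-2\Pi_\gamma$ is orthogonal. ∎

### B. Proof of Theorem 5

Distinct translates of a probability law are distinct, so $\Delta=I(Y;X+Y+N_{R(0)})>0$. Let $Y_k$ be a sum of $k$ independent copies of $Y$, independent of $X$. By (11),

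$$I_{Y_k}\le I_{X+Y_k}\le I_X+k\Delta=I_Y+\Gamma+(k-1)\Delta. \tag{61}$$

Put $x=2+\Gamma/\Delta$ and $m=\lceil\frac12\log_2x\rceil$. Then $\Theta=\Delta x/\log x$ and $2^m\le2\sqrt x$.

The doublings of $Y_1,Y_2,Y_4,\dots,Y_{2^{m-1}}$ sum to $I_{Y_{2^m}}-I_Y$. Hence one of these vectors, say $W$, satisfies

$$\Delta_W\le\frac{\Gamma+(2^m-1)\Delta}m\le\frac{(x-3+2\sqrt x)\Delta}{\frac12\log_2x}\le1.85\,\Theta, \tag{62}$$

where we used $2\sqrt x-3\le x/3$. By (61) and $\log x\le\sqrt x$,

$$\|\Sigma_{X+W}-\Sigma_X\|_R=I_{X+W}-I_X\le2^{m-1}\Delta\le\sqrt x\,\Delta\le\Theta. \tag{63}$$

Lemma 1 also gives

$$\Sigma_Y\preceq\Sigma_W\preceq\Sigma_{X+W}. \tag{64}$$

For part 1, let $L$ be the profile given by Theorem 2 for $W$. Set

$$E_1=\Sigma_W-L,\qquad E_2=(L-\Sigma_W)+(\Sigma_{X+W}-\Sigma_X).$$

The matrix inequalities in (43) follow from (64). The sum in (43) is at most $81\Delta_W+\Theta\le151\,\Theta$.

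For part 2, let $V$ be given by Theorem 4 for $W$. It has at most $162\Delta_W\le300\,\Theta$ changes. By (63) and (64), $\mathcal E_{X,Y}(V)\le\mathcal E_{W,W}(V)+\Theta\le151\,\Theta$. ∎

## Appendix D
## Calculation for Example 3

Let $G$ be standard Gaussian. Choose $s_0\ge1$, and then an integer $\kappa\ge4$, such that

$$32\,\mathbb E\big[G^2\mathbf 1_{\{|G|\ge\sqrt{s_0}/4\}}\big]+4s_0\kappa^{-2}\le\tfrac12. \tag{65}$$

For an integer $\ell\ge1$, let $M=\kappa m$, $\mathsf{snr}=2s_0M^{2\ell}$, and

$$X=\sum_{j=1}^\ell a_jM^{-j},\qquad Y=\sum_{j=1}^\ell b_jM^{-j}. \tag{66}$$

All digits are independent, with $a_j$ uniform on $\{0,\dots,m-1\}$ and $b_j$ uniform on $\{0,1\}$.

As in (56),

$$\Delta\le\ell\,[H(a_1+b_1)-H(a_1)]=\frac{\ell\log2}{m}.$$

Also $\Gamma\le H(X)=\ell\log m$. The monotonicity argument in Corollary 3 then gives

$$\Theta\le\frac\ell m\cdot\frac{2+m\log m}{\log m}\le2\ell. \tag{67}$$

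Moreover, $\ell\le\mathsf C\le C_0\,\ell\log m$ for an absolute constant $C_0$. Thus $\Delta\le\mathsf C/m$, and it suffices to show that $\mathcal E_{X,Y}(V)$ is at least a constant multiple of $\ell$.

Consider $\gamma=sM^{2j}$ with $1\le j\le\ell$ and $s\in[s_0,2s_0]$. By part 3 of Lemma 1, $D_Y[\gamma]\ge D_{b_1}[s]\ge c_0$ for an absolute constant $c_0>0$.

Next, $M^jX$ is an integer plus a remainder $\theta\in[0,1/\kappa]$. Estimate it by the integer nearest to $M^jX+G/\sqrt s$. The error is $k-\theta$, where $k$ is the integer nearest to $\theta+G/\sqrt s$. We have $k=0$ unless $|G|\ge\sqrt s/4$, and in that case $|k|\le4|G|/\sqrt s$. By (65), $D_X[\gamma]\le\frac12$.

Whichever subspace is chosen, the braces in (39) are therefore at least $\min\{c_0,\frac12\}$ on $\ell$ disjoint intervals of logarithmic length $\log2$. This proves (45). ∎
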